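\documentclass[11pt]{article}
\usepackage{amsmath, amsthm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newcommand{\Var}{\mathop{\rm Var}\nolimits}
\newcommand{\Cov}{\mathop{\rm Cov}\nolimits}
\newcommand{\dd}{\,{\rm d}}

\begin{document}
\title{Star Ordering and an Information Inequality for Absorption Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare gamma distributions with the absorption times of finite semi-Markov systems whose stages may be repeated. If every repeatable stage has a new-better-than-used duration, then increasing functions of the absorption time $S$ obey the Cram\'er--Rao bound for a single observation of each stage, however often the stages are visited. For gamma stages with total shape $\alpha_+$, and shape at least one at each repeatable stage, this gives $(E[Sg'(S)])^2\leq\alpha_+\Var g(S)$ for increasing, locally absolutely continuous $g$. The inequality is sharp, and extends the Aldous--Shepp theorem. We also prove that every phase-type distribution with $n$ phases is larger in the star order than a gamma distribution with shape $Cn\log(2n)$, where $C$ is an absolute constant. No shape below $n$ has this property. The variance inequality has an analogue in discrete time.
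\end{abstract}

\section{Absorption times and a general inequality}
A sum of independent gamma variables is the time needed to pass through a sequence of stages, for example the lifetime of a standby system without repair (Bon and P\u{a}lt\u{a}nea 1999). Yu (2009) represents such a sum as a scale mixture of gamma distributions with the same total shape, and thereby compares it with one gamma variable in several stochastic orders, including the star order. When repair or other feedback is allowed, a stage can be visited many times and this representation is lost (Example 2).

With $n$ exponential stages, feedback leads to a general {\it phase-type} distribution. Aldous and Shepp (1987) show that its coefficient of variation is at least that of the Erlang distribution with shape $n$. O'Cinneide (1991) extends this to the Lorenz order, which is weaker than the star order. The density $f$ has $f(x)/x^{n-1}$ decreasing (O'Cinneide 1999; Yao 2002), and further moment inequalities appear in He et al.\ (2019) and Yu et al.\ (2026). This paper gives two more comparisons that survive feedback: a sharp inequality for increasing functions of the absorption time, and a star ordering. Throughout, ``increasing'' means nondecreasing, $\bar F=1-F$, and Gam$(\alpha,\beta)$ has shape $\alpha$ and scale $\beta$.

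\begin{definition}
Let $X$ and $Y$ be positive random variables with cumulative distribution functions (cdfs) $F$ and $G$.
\begin{itemize}
\item $X$ is smaller than $Y$ in the star order, or $X\leq_*Y$, if the quantile ratio $G^{-1}(u)/F^{-1}(u)$ increases on $(0,1)$.
\item $X$ is new better than used (NBU) if $\bar F(x+y)\leq\bar F(x)\bar F(y)$ for all $x,y\geq0$.
\end{itemize}
\end{definition}
Distributions with increasing hazard rate are NBU. These include the gamma and Weibull distributions with shape at least one; see Barlow and Proschan (1975).

\begin{definition}
A system consists of positive random variables $D_1,\ldots,D_n$ with cdfs $G_1,\ldots,G_n$, and a Markov chain $(Z_k)$ on $\{0,\ldots,n\}$ with $Z_0\neq0$ that is absorbed in $0$ at an almost surely finite step $N$. Given the chain, the durations $W_0,\ldots,W_{N-1}$ are independent and $W_k$ has cdf $G_{Z_k}$. The absorption time is $S=\sum_{k<N}W_k$.

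A stage $i\geq1$ is repeatable if the chain can return to it in one or more steps. The system is admissible if $D_i$ is NBU for each repeatable $i$. If all the $D_i$ are integer valued, the NBU inequality is required only for integers $x,y$.
\end{definition}

We discard stages that are never visited; $N$ then has moments of all orders. Let $F$ be the cdf of $S$, and $R_k=W_0+\cdots+W_{k-1}$. Define the finite measure
$$\rho_i({\rm d}r)=\sum_k\Pr(Z_k=i,\ R_k\in{\rm d}r),$$
and let $H_i$ be the cdf of the time from an exit of stage $i$ until absorption. By the Markov property, for $\phi\geq0$,
\begin{equation}
\label{visit}
E\sum_{k:\,Z_k=i}\phi(W_k,S)=\iint E\phi(D_i,\ r+D_i+s)\,\rho_i({\rm d}r)\dd H_i(s).
\end{equation}

\begin{theorem}
\label{gen}
Consider an admissible system. Let $g$ be continuous and increasing on $(0,\infty)$ with $Eg(S)^2<\infty$, and put
$$g_i(y)=\int g(r+y)\,\rho_i({\rm d}r),\qquad \sigma_i^2=\int\Var g_i(D_i+s)\dd H_i(s).$$
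Then
\begin{enumerate}
\item $\Var g(S)\geq\sum_{i=1}^n\sigma_i^2$;
\item if $Eh_i(D_i)=0$ and $Eh_i(D_i)^2<\infty$ for all $i$, and $V=\sum_{k<N}h_{Z_k}(W_k)$, then
$$\Cov(g(S),V)^2\leq\Var g(S)\sum_{i=1}^nEh_i(D_i)^2.$$
\end{enumerate}
\end{theorem}
If $h_i$ is the score of $D_i$ for some parameter, then $V$ is the score of the whole trajectory. The usual Cram\'er--Rao inequality weights each $Eh_i(D_i)^2$ by the expected number of visits to $i$. Part 2 removes these weights.

The proof counts the times that one copy of the system overtakes another. It borrows the use of independent copies from Karlin and McGregor (1959), and its martingale step is a discrete form of Tanaka's formula.

\begin{proof}
Part 1). Write $K_F(x,y)=F(\min(x,y))\bar F(\max(x,y))$. The main step is to show that, for $t,t'>0$,
\begin{equation}
\label{kernel}
K_F(t,t')\geq\sum_i\iiint K_{G_i}(t-r-s,\ t'-r'-s)\,\rho_i({\rm d}r)\rho_i({\rm d}r')\dd H_i(s).
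\end{equation}
In the integer case both sides depend only on the integer parts of $t$ and $t'$, and we replace $t,t'$ by these.

Run two independent copies of the system, started at times $-t$ and $-t'$, and put $Y=1\{S\leq t\}-1\{S'\leq t'\}$. Direct calculation gives
\begin{equation}
\label{abs}
E|Y|-|EY|=2K_F(t,t').
\end{equation}
Consider a visit $[b,e)$ of the first copy and a visit $[b',e')$ of the second to the same stage $i$. Set $\varepsilon=1$ if $b\leq b'$, and $\varepsilon=-1$ otherwise. Call the pair an {\it overtaking} if $\varepsilon(e-e')>0$. Given the stage and entry times $b\leq b'$, the expectation of $-Y1\{e'<e\}$ is
\begin{align*}
E\{H_i(-e')-H_i(-e)\}_+&=\int\Pr(e'\leq-s<e)\dd H_i(s)\\
&=\int K_{G_i}(-b-s,-b'-s)\dd H_i(s).
\end{align*}
The case $b>b'$ is symmetric. Summing over pairs of visits shows that the right side of (\ref{kernel}) equals $-E\sum\varepsilon Y$, where the sum is over all overtakings.

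We now reveal the two trajectories gradually. Order the communicating classes of the chain so that no transition leads to an earlier class, with $\{0\}$ last. Begin by revealing both initial stages. At each step, each copy has a current visit, and we proceed as follows until both are absorbed.
\begin{itemize}
\item If the current classes differ, advance the copy in the earlier class, that is, reveal its exit time and its next stage.
\item If the classes agree, advance the copy with the earlier exit time, or both in case of a tie.
\end{itemize}
Let $\mathcal F_m$ be the information after $m$ steps, and $Y_m=E[Y|\mathcal F_m]$. This procedure has two properties.

First, each overtaking is the current pair at exactly one step. It cannot be current twice, since each step advances a copy. If it were never current, one copy would be advanced out of its visit while the other had not yet reached its own. By the rules, the classes would agree at that step, and the former visit would end no later than the latter begins. But the two visits of an overtaking overlap in time.

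Second, $\varepsilon Y_m\geq0$ whenever both current visits are to the same stage $i$. By symmetry assume $b\leq b'$. The only information revealed about a current exit time is that it exceeds certain entry times of the other copy, all at most $b'$. Hence, given $\mathcal F_m$, $e'$ is distributed as $b'+D_i$, and $e$ as $b+D_i$ conditioned to exceed some $a\in[b,b']$. If $i$ is not repeatable, it forms a class by itself. No earlier comparison has then involved these visits, and we may take $a=b$. If $i$ is repeatable, the NBU property shows that $e$ is stochastically smaller than $a+D_i$. In both cases $e$ is stochastically smaller than $e'$, so
$$Y_m=E[H_i(-e)-H_i(-e')|\mathcal F_m]\geq0.$$

Let $\varepsilon_m=\varepsilon$ when both copies are in the same stage. Otherwise let $\varepsilon_m=1$ if $Y_m\geq0$ and $\varepsilon_m=-1$ if not. Then $\varepsilon_m$ is $\mathcal F_m$-measurable and $|Y_m|=\varepsilon_mY_m$. The event $A_m$ that the current pair is an overtaking belongs to $\mathcal F_{m+1}$. Since $|y|-\varepsilon_my\geq\max(0,-2\varepsilon_my)$,
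$$E|Y_{m+1}|-E|Y_m|=E[\,|Y_{m+1}|-\varepsilon_mY_{m+1}]\geq-2E[\varepsilon_mY1_{A_m}].$$
Sum over $m$, noting that the number of steps is integrable. The left sides add up to at most $E|Y|-|EY|$, so (\ref{abs}) yields (\ref{kernel}).

To finish, integrate (\ref{kernel}) against ${\rm d}g(t)\dd g(t')$. The left side becomes $\Var g(S)$, by Hoeffding's covariance identity. By (\ref{visit}) and $E[N|g(S)|]<\infty$, the variable $g_i(D_i+s)$ is well defined for $H_i$-almost every $s$. If $D_i'$ is an independent copy of $D_i$, then
$$\{g_i(D_i'+s)-g_i(D_i+s)\}_+=\iint1\{D_i\leq t-r-s<D_i'\}\dd g(t)\,\rho_i({\rm d}r).$$
The mean square of the left side is $\Var g_i(D_i+s)$. Expanding the mean square of the right side shows that the $i$th term of (\ref{kernel}) integrates to $\sigma_i^2$.

Part 2). We have $EV=0$, and $\sum_k|h_{Z_k}(W_k)|$ is square integrable. By (\ref{visit}),
\begin{equation}
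\label{cov}
\Cov(g(S),V)=\sum_i\int\Cov(h_i(D_i),\ g_i(D_i+s))\dd H_i(s).
\end{equation}
Now apply the Cauchy--Schwarz inequality and Part 1.
\end{proof}

{\bf Example 0.} Suppose the system is admissible and the $D_i$ have finite positive variances. Let $N_i$ be the number of visits to $i$. For $g(x)=x$, Part 1 reads $\Var S\geq\sum(EN_i)^2\Var D_i$. Since $ES=\sum EN_i\,ED_i$,
$$\frac{(ES)^2}{\Var S}\leq\sum_{i=1}^n\frac{(ED_i)^2}{\Var D_i}.$$
For exponential stages the right side is $n$, and this is the Aldous--Shepp inequality.

Section 2 applies Theorem \ref{gen} to a change of time scale. For admissible systems with gamma stages of total shape $\alpha_+$, the result is
$$(E[Sg'(S)])^2\leq\alpha_+\Var g(S)$$
for increasing $g$, with nontrivial equality only when $g$ is affine and $S$ is gamma. Section 3 shows that, for $n$ exponential stages and an absolute constant $C$,
$${\rm Gam}(Cn\log(2n),1)\leq_*S.$$
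Whether shape $n$ suffices here is left open. Section 4 treats discrete time.

\section{Comparing an absorption time with its stages}
\begin{definition}
The monotone information of a positive random variable $X$ with a density is
$$J(X)=\sup\frac{(E[Xg'(X)])^2}{\Var g(X)},$$
the supremum being over bounded, increasing, absolutely continuous $g$ with $\Var g(X)>0$.
\end{definition}
Without the word ``increasing'' this is the Fisher information for scale. In terms of $\log X$, it corresponds to the antitonic information of Feng et al.\ (2024), whose reciprocal is the least asymptotic variance of a convex M-estimator of location. Lemma \ref{dual} below is essentially their log-concave projection, restated in terms of the star order. We give a proof that needs no smoothness of the density of $X$.

Up to translation, absolutely continuous log-concave densities on $\mathbf R$ correspond to continuous concave functions $\Psi$ on $[0,1]$ that vanish exactly at $0$ and $1$. The quantile function is $y(u)=\int_{1/2}^u{\rm d}v/\Psi(v)$. At $y(u)$ the density equals $\Psi(u)$ and its logarithmic derivative equals $\Psi'(u)$, so the Fisher information is $\int_0^1\Psi'(u)^2\dd u$. Suppose $\log T$ has this density and $X$ has density $f$ and cdf $F$. Then $T\leq_*X$ means that $y(F(x))-\log x$ decreases where $0<F(x)<1$. That is,
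\begin{equation}
\label{star}
T\leq_*X\ \Longleftrightarrow\ xf(x)\leq\Psi(F(x))\ \mbox{ for almost all }x.
\end{equation}

\begin{lemma}
\label{dual}
For $0<J<\infty$, we have $J(X)\leq J$ if and only if $T\leq_*X$ for some $T$ whose logarithm has an absolutely continuous log-concave density with Fisher information at most $J$.
\end{lemma}
\begin{proof}
If such a $T$ exists, then (\ref{star}) gives
$$E[Xg'(X)]\leq\int\Psi(F(x))g'(x)\dd x=-\Cov(\Psi'(F(X)),g(X)),$$
and hence $J(X)\leq J$.

Conversely, assume $J(X)\leq J$. Let $\mathcal K\subset L^2(0,1)$ be the cone of increasing Lipschitz functions with mean zero. Put $\psi(u)=F^{-1}(u)f(F^{-1}(u))$. Taking $g=w\circ F$ gives $\int\psi w'\leq\sqrt J\|w\|$ for $w\in\mathcal K$. Therefore
$$p(v)=\inf_{w\in\mathcal K}\left\{\sqrt J\|v+w\|-\int\psi w'\right\}$$
is finite and sublinear on $L^2(0,1)$. A linear functional below $p$, supplied by the Hahn--Banach theorem, is represented by some $m$ with $\|m\|^2\leq J$ and $\int mw\geq\int\psi w'$ on $\mathcal K$. These properties persist if we center $m$ and rearrange it increasingly. Then $\Psi(u)=\int_u^1m$ is concave, vanishes at both ends, and satisfies $\int\Psi w'\geq\int\psi w'$ on $\mathcal K$. Thus $\Psi\geq\psi>0$ almost everywhere, and (\ref{star}) applies.
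\end{proof}

Let $S_i$ denote the total time spent in stage $i$, so that $S=\sum S_i$.

\begin{theorem}
\label{info}
Consider an admissible system in which each $D_i$ has a density and $J_+=\sum_iJ(D_i)<\infty$. Let $f$ be the density of $S$. Then
\begin{enumerate}
\item for increasing, locally absolutely continuous $g$ with $Eg(S)^2<\infty$,
$$\sum_{i=1}^n\frac{(E[S_ig'(S)])^2}{J(D_i)}\leq\Var g(S),$$
and consequently $J(S)\leq J_+$;
\item $T\leq_*S$ for some $T$ whose logarithm has a log-concave density with Fisher information at most $J_+$;
\item $xf(x)\leq\{J_+F(x)\bar F(x)\}^{1/2}$ for almost all $x$, and the differential entropy of $\log S$ is at least $\frac12\log(2\pi e/J_+)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By truncation we may assume $g$ is bounded. Then (\ref{visit}) gives
$$E[S_ig'(S)]=\int E[D_ig_i'(D_i+s)]\dd H_i(s)\leq\sqrt{J(D_i)}\,\sigma_i.$$
Part 1 follows from Theorem \ref{gen} and the Cauchy--Schwarz inequality, and Part 2 from Lemma \ref{dual}. For Part 3 use (\ref{star}). If $U$ is uniform on $(0,1)$, then
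$$\Psi(u)=\Cov(\Psi'(U),1\{U\leq u\})\leq\sqrt{J_+u(1-u)}.$$
The entropy of $\log S$ is $-E\log(Sf(S))\geq-E\log\Psi(U)$, and the latter is the entropy of $\log T$. By the inequality of Stam (1959), a density with Fisher information $I$ has entropy at least $\frac12\log(2\pi e/I)$.
\end{proof}

Suppose now that $D_i\sim{\rm Gam}(\alpha_i,\beta_i)$, and let $h_i(y)=y/\beta_i-\alpha_i$. Integration by parts gives
\begin{equation}
\label{stein}
E[D_i\phi'(D_i)]=E[h_i(D_i)\phi(D_i)],\qquad Eh_i(D_i)^2=\alpha_i.
\end{equation}
By truncation, the first identity holds for every increasing, locally absolutely continuous $\phi$ with $h_i(D_i)\phi(D_i)$ integrable. In particular $J(D_i)=\alpha_i$.

\begin{theorem}
\label{gamma}
Let $D_i\sim{\rm Gam}(\alpha_i,\beta_i)$, with $\alpha_i\geq1$ at each repeatable stage, and let $\alpha_+=\sum\alpha_i$. If $g$ is nonconstant, increasing and locally absolutely continuous, and $Eg(S)^2<\infty$, then
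\begin{equation}
\label{as}
(E[Sg'(S)])^2\leq\alpha_+\Var g(S).
\end{equation}
Equality holds if and only if $g$ is affine and $S\sim{\rm Gam}(\alpha_+,\beta)$ for some $\beta>0$.
\end{theorem}
\begin{proof}
By (\ref{visit}) and (\ref{stein}), $E[Sg'(S)]=\Cov(g(S),V)$, so (\ref{as}) is Part 2 of Theorem \ref{gen}. The stated conditions clearly give equality.

Conversely, equality in (\ref{as}) forces equality in the Cauchy--Schwarz bound for (\ref{cov}). Hence $g_i$ is affine on $(s,\infty)$ for $H_i$-almost every $s$. As $0$ is in the support of $H_i$, each $g_i$ is affine on $(0,\infty)$. Let $(P_{ij})$ be the transition matrix of $(Z_k)$. Classifying entries to $j$ by the preceding stage gives
$$g_j(y)=\Pr(Z_0=j)g(y)+\sum_{i=1}^nP_{ij}Eg_i(y+D_i).$$
Thus $g$ is affine, and we may take $g(x)=x$.

For smooth $\phi$ with compact support in $(0,\infty)$, the function $x+\epsilon\phi(x)$ is increasing when $|\epsilon|$ is small. It satisfies (\ref{as}), with equality at $\epsilon=0$. Differentiating in $\epsilon$ gives $\beta E[S\phi'(S)]=\Cov(S,\phi(S))$, where $\beta=ES/\alpha_+$. So $(xf)'=(\alpha_+-x/\beta)f$ in the weak sense, and $f$ is the stated gamma density.
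\end{proof}

By Stirling's formula, the logarithm of a Gam$(\alpha_+,\beta)$ variable has entropy $\frac12\log(2\pi e/\alpha_+)+O(1/\alpha_+)$. The entropy bound in Theorem \ref{info} is therefore asymptotically sharp as well.

The next two examples show that the hypotheses of Theorem \ref{gamma} are needed. Both have a single Gam$(\alpha,1)$ stage, repeated with probability $q\in(0,1)$. Thus $N$ is geometric and $S|N\sim{\rm Gam}(N\alpha,1)$.

{\bf Example 1.} We have $\Var S/(ES)^2=(1-q)/\alpha+q$. If $\alpha<1$, then (\ref{as}) fails for $g(x)=x$ and every $q$.

{\bf Example 2.} Let $g(x)=\sin(2\pi x/\alpha)$. Then
$$\Var g(S)\leq(2\pi/\alpha)^2E(S-N\alpha)^2=4\pi^2EN/\alpha,$$
while $E[Sg'(S)]\to2\pi EN$ as $\alpha\to\infty$. Without monotonicity, the constant in (\ref{as}) would thus have to be at least $(1+o(1))\alpha/(1-q)$. By (\ref{stein}), a scale mixture of Gam$(\alpha,1)$ with finite mean satisfies (\ref{as}) for this $g$ too. So $S$ is not such a mixture when $\alpha$ is large. For integer $\alpha$, this system is a cycle of $\alpha$ exponential stages.

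\section{Star ordering of phase-type distributions}
The variable $T$ in Theorem \ref{info} depends on the system. For exponential stages we can use a fixed gamma variable instead, at the cost of a logarithmic factor.

\begin{theorem}
\label{ph}
There is an absolute constant $C$ with the following property. If $S$ is the absorption time of a continuous-time Markov chain with $n$ transient states, started from any distribution on those states, then ${\rm Gam}(\alpha,1)\leq_*S$ for all $\alpha\geq Cn\log(2n)$.
\end{theorem}

One quantile therefore bounds the whole survival function. If $G$ is the Gam$(\alpha,1)$ cdf and $F(t_0)=G(x_0)$, then $\bar F(t)\geq\bar G(x_0t/t_0)$ for $t\geq t_0$, and the inequality is reversed for $t\leq t_0$.

No $\alpha<n$ can work for all chains, by Lemma \ref{dual} applied to the Erlang distribution. Shape $n$ does work for mixtures of sums of at most $n$ independent exponentials, by the argument of Yu (2009). This covers acyclic chains, and chains that are irreducible and reversible off the absorbing state (Miclo 2010). We conjecture that shape $n$ works in general, but do not prove it.

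The proof of Theorem \ref{ph} rests on bounds for logarithmic derivatives, in the spirit of Li and Yau (1986). The number of states enters as the number of pieces of a convex piecewise linear function, an idea related to the polygons of Dmitriev and Dynkin (1946).

Let $Q=(q_{ij})$ be the generator on $\{0,\ldots,n\}$, where $0$ is absorbing. Call $u(s)=e^{sQ}u(0)$ a {\it solution}, and a {\it positive solution} if all $u_i(0)>0$. Derivatives and moving averages of solutions are solutions. The entries of $u(s)$ stay between the least and greatest entries of $u(0)$, and their derivatives decay exponentially. If $u$ is a positive solution and $w$ is any solution, then
\begin{equation}
\label{doob}
\left(\frac{w_i}{u_i}\right)'=\sum_{j\neq i}\tilde q_{ij}\left(\frac{w_j}{u_j}-\frac{w_i}{u_i}\right),\qquad\tilde q_{ij}=q_{ij}\frac{u_j}{u_i}\geq0.
\end{equation}
For a positive solution and real $a$, put $v_i=u_i'/u_i$ and
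$$z_i(s,a)=-\frac{u_i''-2au_i'+a^2u_i}{u_i}=-v_i'-(v_i-a)^2,\qquad\chi(s,a)=\max_iz_i(s,a).$$
By (\ref{doob}), $\partial_sz_i\leq0$ whenever $i$ attains the maximum. Hence $\chi$ decreases in $s$. The following lemma shows that it decreases quickly unless many states are involved.

\begin{lemma}
\label{hull}
Let $u$ be a positive solution, $I$ a compact interval of length $|I|>0$, and $0<s_0<s_1$. Let $m(s)$ count the states $i$ with $z_i(s,a)>0$ for some $a\in I$.
\begin{enumerate}
\item If $\chi(s_1,a)>0$ for almost all $a\in I$, then
$$\frac{|I|(s_1-s_0)^2}{\int_{s_0}^{s_1}m(s)\dd s}\leq\log\left(\frac1{|I|}\int_I\frac{\chi(s_0,a)}{\chi(s_1,a)}\dd a\right).$$
\item Suppose some $v_i$ passes from the upper end of $I$ to its lower end during a time interval of length at most $b$, contained in $[s_1,\infty)$. Then the hypothesis of Part 1 holds, and $\int_I{\rm d}a/\chi(s_1,a)\leq b$.
\end{enumerate}
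\end{lemma}
\begin{proof}
Part 1). Fix $s\in(s_0,s_1)$. Each $z_i(s,a)+a^2$ is affine in $a$, and $\chi(s,a)>0$ almost everywhere on $I$. So $I$ splits into at most $m(s)$ intervals $I_i$ on which $\chi=z_i$. Let $a_i$ be the left end of $I_i$. For $a\in I_i$ we have $v_i'\leq-\chi(s,a)$, and hence
$$\partial_sz_i(s,a)=\partial_sz_i(s,a_i)+2(a-a_i)v_i'\leq-2(a-a_i)\chi(s,a).$$
The function $\chi$ is locally Lipschitz. Wherever $\partial_s\chi$ exists, it equals $\partial_sz_i$ for each maximizing $i$. Thus, for almost all $s$,
$$-\int_I\partial_s\log\chi(s,a)\dd a\geq\sum_i|I_i|^2\geq\frac{|I|^2}{m(s)}.$$
Integrate over $(s_0,s_1)$ and divide by $|I|$. The claim follows from Jensen's inequality on the left and the Cauchy--Schwarz inequality on the right.

Part 2). Since $v_i$ is analytic and nonconstant, the time interval splits into finitely many pieces on which $v_i$ is strictly monotone. The ranges of the decreasing pieces cover $I$. On those pieces, apart from finitely many points,
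$$0<-v_i'(s)=z_i(s,v_i(s))\leq\chi(s_1,v_i(s)).$$
The substitution $a=v_i(s)$ gives the claim.
\end{proof}

Since $z_0=-a^2$, we always have $m(s)\leq n$.

\begin{lemma}
\label{grad}
There is an absolute constant $C_1\geq2$ such that, for each positive solution $u$ and each $i$,
\begin{enumerate}
\item $v_i(s)-v_i(t)\leq C_1n\log(2n)/s$ for $0<s<t$;
\item if the entries of $u$ are all increasing or all decreasing, and lie in $[1,e^L]$ with $L\geq2$, then
$$t|v_i(t)|\leq C_1\left(\sqrt{nL\log L}+L\right),\qquad t>0.$$
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1). Let $M=\sup_{i,s}\{-s^2v_i'(s)\}$, which is finite. If $M=0$ there is nothing to prove. Otherwise the supremum is attained, and by relabeling and rescaling time we may assume this happens at $i=1$, $s=1$. We have $\chi(s,a)\leq M/s^2$ everywhere. On the interval of length $\sqrt M$ centered at $v_1(1)$, we have $\chi(1,a)\geq3M/4$. Lemma \ref{hull} with $s_0=1/2$ and $s_1=1$ gives $\sqrt M/(2n)\leq\log(16/3)$. Hence $M\leq12n^2$.

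Now suppose $v_i(s)-v_i(t)=d/s>0$ for some $t\in[s,2s]$. Apply Lemma \ref{hull} with $I=[v_i(t),v_i(s)]$, $s_0=s/2$ and $s_1=b=s$. We obtain $d/(2n)\leq\log(48n^2/d)$, so $d\leq2n\log(48n^2)$. Summing over the intervals $[2^ks,2^{k+1}s]$ proves Part 1.

Part 2). Let $\kappa=\sup_{i,s}s|v_i(s)|<\infty$. We may assume that $\kappa\geq16L$ and, as before, that $|v_1(1)|=\kappa$. Put $\delta=1/(20\kappa)$ and
$$\hat u(s)=\frac1\delta\int_s^{s+\delta}u(r)\dd r,\qquad\hat v_i=\frac{\hat u_i'}{\hat u_i},\qquad\theta_i=\frac{\hat u_i}{u_i}.$$
The solution $\hat u$ satisfies the same hypotheses as $u$. By monotonicity,
\begin{equation}
\label{budget}
\int_0^\infty|v_i|\dd s\leq L,\qquad\int_0^\infty|\hat v_i|\dd s\leq L.
\end{equation}
For $s\geq1/2$ we have $|v_i|\leq2\kappa$, so $\log u_i$ varies by at most $1/10$ on $[s,s+\delta]$. Since $\hat u''(s)=\{u'(s+\delta)-u'(s)\}/\delta$, it follows that, for $s\geq1/2$,
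\begin{equation}
\label{smooth}
|\log\theta_i|\leq\frac1{10},\qquad|\hat v_i|\leq2\kappa,\qquad\frac{|\hat u_i''|}{\hat u_i}\leq40\kappa\{|v_i(s)|+|v_i(s+\delta)|\}.
\end{equation}
We distinguish two cases, according to whether the large derivative survives averaging.

{\it Case 1: $|\hat v_1(1)|\geq\kappa/2$.} Let $I=[\kappa/4,\kappa/2]$ if $u$ increases, and $I=[-\kappa/2,-\kappa/4]$ if $u$ decreases. Put $b=4L/\kappa\leq1/4$. By (\ref{budget}), each closed time interval of length $b$ contains a point where $|\hat v_1|\leq\kappa/4$. Thus $\hat v_1$ passes downward through $I$, during $[1,1+b]$ if $u$ increases and during $[1-b,1]$ if $u$ decreases. We apply Lemma \ref{hull} to $\hat u$, with $s_0=1/2$ and $s_1=3/4$.

Set $y_i=|\hat u_i''|/\hat u_i+\kappa|\hat v_i|$. For $a\in I$, the functions $z_i$ associated with $\hat u$ satisfy $z_i\leq y_i-\kappa^2/16$. By (\ref{budget}) and (\ref{smooth}), on $[1/2,\infty)$ we have $y_i\leq162\kappa^2$ and $\int y_i\dd s\leq81\kappa L$. Consequently $\chi(1/2,a)\leq162\kappa^2$ on $I$, and
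$$\int_{1/2}^{3/4}m(s)\dd s\leq\frac{16}{\kappa^2}\sum_{i=1}^n\int_{1/2}^{3/4}y_i\dd s\leq\frac{1296nL}{\kappa}.$$
Lemma \ref{hull} yields $\kappa^2\leq64\cdot1296\,nL\log(2592L)$, as required.

{\it Case 2: $|\hat v_1(1)|<\kappa/2$.} For $1/2\leq s\leq1$, define the probability vector
$$\mu_i(s)=(e^{(1-s)Q})_{1i}\,u_i(s)/u_1(1).$$
Every solution $w$ satisfies $\sum_i\mu_iw_i/u_i=w_1(1)/u_1(1)$. In particular $\sum_i\mu_i|v_i|=\kappa$, because the $v_i$ have a common sign. From $\theta_i'=\hat u_i'/u_i-\theta_iv_i$ we get
\begin{equation}
\label{spike}
\sum_i\mu_i|\theta_i'|\geq\sum_i\mu_i\theta_i|v_i|-\frac{|\hat u_1'(1)|}{u_1(1)}\geq\left(e^{-1/10}-\frac{e^{1/10}}2\right)\kappa\geq\frac\kappa3.
\end{equation}
As in Section 1, we compare two independent copies. Let $\Delta(s)=\sum_{i,j}\mu_i\mu_j|\theta_i-\theta_j|$, which lies in $[0,1]$. Differentiating the definition of $\mu$ gives, for any fixed vector $\phi$,
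$$\sum_i\mu_i'\phi_i=-\sum_i\mu_i\sum_{k\neq i}\tilde q_{ik}(\phi_k-\phi_i).$$
Together with (\ref{doob}) this shows that, almost everywhere and with ${\rm sgn}(0)=0$,
$$-\Delta'=2\sum_{i,j}\mu_i\mu_j\sum_{k\neq i}\tilde q_{ik}\big\{|\theta_k-\theta_j|-|\theta_i-\theta_j|-{\rm sgn}(\theta_i-\theta_j)(\theta_k-\theta_i)\big\}.$$
All terms are nonnegative by convexity. Keeping those with $j=i$ gives $-\Delta'\geq2\sum_i\mu_i^2|\theta_i'|$. Also $\theta_0'=0$, and $\theta_i'=\theta_i(\hat v_i-v_i)$ implies $\int_{1/2}^1|\theta_i'|\dd s\leq3L$. By (\ref{spike}) and the Cauchy--Schwarz inequality,
$$\frac{\kappa^2}{36}\leq\int_{1/2}^1\sum_i\mu_i^2|\theta_i'|\dd s\ \int_{1/2}^1\sum_i|\theta_i'|\dd s\leq\frac{3nL}2,$$
which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ph}]
Put $B=C_1n\log(2n)\geq1$ and $\alpha=AB$. We show that the conclusion holds once $A$ exceeds an absolute constant. For the Gam$(\alpha,1)$ cdf $G$, the function $\Psi$ in (\ref{star}) is given by $\Psi(G(x))=x^\alpha e^{-x}/\Gamma(\alpha)$. We need $tf(t)\leq\Psi(F(t))$ for $t>0$. As $\Psi$ is concave, it suffices to treat a fixed initial state.

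Let $F_i$ be the cdf of the absorption time from state $i$, with $F_0=1$. Both $(F_i)$ and $(\bar F_i)$ are solutions. Apply Part 1 of Lemma \ref{grad} to $(\epsilon+F_i)$, with the later time tending to infinity, and also to $(\epsilon+\bar F_i)$. Letting $\epsilon\downarrow0$ gives
\begin{equation}
\label{far}
tf(t)\leq BF(t),\qquad\frac{f(s)}{\bar F(s)}\geq\frac{f(t)}{\bar F(t)}-\frac Bs,\quad0<s<t.
\end{equation}

Fix $t$ and choose $x$ with $G(x)=F(t)$. Set $w=F(t)$ if $x<\alpha$, and $w=\bar F(t)$ otherwise. Write $\ell=-\log w$ and $\kappa=tf(t)/w$. Apply Part 2 of Lemma \ref{grad} to $(1+F_i/w)$ or $(1+\bar F_i/w)$ respectively, with $L=\ell+2$. Since $n\log L\leq n\log n+L$, we obtain $\kappa\leq4C_1(\sqrt{BL}+L)$. Hence, for an absolute constant $c\in(0,1)$,
\begin{equation}
\label{lower}
\ell+2\geq c\min(\kappa^2/B,\ \kappa).
\end{equation}

Suppose the required inequality fails, so that $\kappa w>\Psi(G(x))$. For $T\sim{\rm Gam}(\alpha,1)$ we have
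$$\Psi(G(x))=E[T-\alpha;\ T>x]=E[\alpha-T;\ T\leq x]\geq|x-\alpha|w.$$
For $\alpha\geq1$, Stirling's formula also gives $\Psi(G(x))\geq\sqrt\alpha\,e^{-R(x)}/3$, where $R(x)=x-\alpha-\alpha\log(x/\alpha)$. Therefore
\begin{equation}
\label{upper}
|x-\alpha|<\kappa,\qquad\ell<R(x)+\log(3\kappa/\sqrt\alpha).
\end{equation}
Let $\eta=c/29$ and assume $A\geq1/\eta$.

First suppose $\kappa\leq\eta\alpha$. Then $|x-\alpha|\leq\alpha/2$, so $R(x)\leq(x-\alpha)^2/\alpha$. With $z=\kappa/\sqrt\alpha$, (\ref{upper}) gives $0\leq\ell<z^2+\log(3z)$. Thus $z>1/4$, and
$$\ell+2<z^2+3z+1\leq29\kappa^2/\alpha\leq c\min(\kappa^2/B,\ \kappa).$$
This contradicts (\ref{lower}).

Next suppose $\kappa>\eta\alpha$, so that $\kappa>B$. The first inequality in (\ref{far}) excludes $x<\alpha$. Integrating the second over $Bt/\kappa<s<t$ gives $\ell\geq\kappa-B-B\log(\kappa/B)$. On the other hand $R(x)\leq\kappa-\alpha\log(1+r)$, where $r=\kappa/\alpha>\eta$. By (\ref{upper}),
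$$A\log(1+r)<1+\log(Ar)+\frac{\log(3r\sqrt{AB})}B\leq3+2\log A+2\log(1+r).$$
Hence $(A-2)\log(1+\eta)<3+2\log A$, which is false for all sufficiently large $A$.
\end{proof}

\section{Discrete phase-type distributions}
Theorem \ref{gen} also applies in discrete time, where the negative binomial takes the place of the gamma distribution. Consider a Markov chain on $\{0,\ldots,n\}$ with transition matrix $(P_{ij})$, started outside $0$ and absorbed there at an almost surely finite time $S$. Let $S_i$ be the number of steps spent in state $i$.

\begin{theorem}
\label{disc}
For every bounded increasing $g$ on the positive integers,
$$\sum_{i=1}^nP_{ii}\big(E[S_i\{g(S+1)-g(S)\}]\big)^2\leq\Var g(S).$$
If all $P_{ii}>0$, then
\begin{equation}
\label{nb}
\big(E[S\{g(S+1)-g(S)\}]\big)^2\leq\Var g(S)\sum_{i=1}^n\frac1{P_{ii}}.
\end{equation}
\end{theorem}
\begin{proof}
Regard consecutive steps in one state as a single visit. Writing $q_i=P_{ii}$, we have $\bar G_i(x)=q_i^x$ for integers $x\geq0$, so the system is admissible. Extend $g$ to a bounded, continuous, increasing function on $(0,\infty)$. If $q_i>0$, summation by parts gives, for bounded $\phi$,
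$$E[D_i\{\phi(D_i+1)-\phi(D_i)\}]=\frac{1-q_i}{q_i}\Cov(D_i,\phi(D_i)).$$
Since $\Var D_i=q_i/(1-q_i)^2$, (\ref{visit}) yields $E[S_i\{g(S+1)-g(S)\}]\leq\sigma_i/\sqrt{q_i}$. The first claim follows from Theorem \ref{gen}, and the second from the Cauchy--Schwarz inequality.
\end{proof}

By truncation, (\ref{nb}) extends to $g(x)=x$. It is then an equality when the states are visited in series with equal holding probabilities, so that $S-n$ is negative binomial. Taking $g(x)=1\{x>t\}$ shows that $\Pr(S=t)\leq\sqrt{n/2}/t$ if all $P_{ii}\geq1/2$. For comparison, Norris et al.\ (2017) obtain the sharp order $n/t$ for arbitrary chains, and the order $\sqrt n/t$ for reversible chains when $t$ exceeds a constant multiple of $n$.

\end{document}
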